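# MAXISETS FOR THE SELECTION OF EQUISPACED KNOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the functions that a least-squares spline of order $q$ estimates at the rate $n^{-2\alpha/(2\alpha+1)}$ when its number of equispaced knots is chosen by a dimension penalty. For $\alpha<q-1/2$ they form a Besov space. For $\alpha>q-1/2$ they are characterized by a smoothness condition together with a Diophantine condition on the jumps of their derivative of order $q-1$. We treat the white noise model and, for $\alpha>1/2$, the regression model.

## 1. Introduction

One of the simplest ways to estimate a function is to cut its domain into $k$ equal cells, to fit a spline on this grid, and to choose $k$ by a criterion such as Mallows' $C_p$. For splines of order one this is the regular histogram, see [Birgé and Rozenholc, 2006]. Minimax theory shows that the method is optimal on Besov balls, but does not say what else it estimates equally well. The maxiset approach of [Cohen et al., 2001] and [Kerkyacharian and Picard, 2002] asks for the set of all functions estimated at a prescribed rate.

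Two kinds of penalized procedures are studied from this angle in [Autin et al., preprint]. For nested wavelet models with a dimension penalty, the maxiset is the Besov space $\mathcal B^\alpha_{2,\infty}$, as for linear estimators [Rivoirard, 2004]. For splines with a roughness penalty and a number of knots fixed in advance, it is described as the set of functions at distance $O(k^{-\alpha})$ from the splines with $k$ knots. Later, [Autin et al., 2010] proved that the maxiset of a dimension penalty is in general the approximation class of the model collection, and identified this class for several wavelet collections.

We ask what happens when the dimension penalty is applied to the spline spaces. Is the maxiset still a Besov space?

There is one model per dimension, as in the nested case, but the models are ordered by divisibility. The inverse theorems of spline approximation ([Butler and Richards, 1972], [Scherer, 1974], [DeVore and Lorentz, 1993, Chapter 12]) cover all exponents when the approximation is good for every $k$, or on a sufficiently mixed family of grids. A selection rule needs only one good value of $k$ in each dyadic range, and these values may depend on the function. For the particular sequence $k=2^j$, it is known that the approximation space exceeds the Besov space when $\alpha$ is large, see [Oswald, 1994] and, for the Haar system, [Garrigós et al., 2023]. To our knowledge, the class obtained by letting the sequence vary has not been identified.

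We identify it for every order $q$ and every $\alpha\ne q-1/2$. For $\alpha>q-1/2$ the answer has the following consequences.

- The maxiset is not a vector space.
- The derivative of order $q-1$ of one of its elements may have infinitely many jumps, but their locations span a finite-dimensional space over $\mathbb Q$. We find the largest possible dimension.
- With finitely many jumps, membership is decided by a small divisor condition. For instance, the histogram estimates $\mathbf 1_{[x,1]}$ with rate exponent $\mu/(2\mu-1)$, where $\mu$ is the irrationality exponent of $x$.

Section 2 fixes the notation. Section 3 gives the maxiset in the white noise model, and Section 4 draws its arithmetic consequences. Section 5 deals with the regression model.

## 2. The maxiset point of view

We observe
$$dY_t=s(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],$$
where $s\in\mathbb L_2([0,1])$. For $\alpha>0$ put $\rho_n=n^{-2\alpha/(2\alpha+1)}$. The maxiset of a sequence of estimators is
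$$MS(\hat s_n,\rho_n)=\Big\{s:\ \sup_n\rho_n^{-1}\,\mathbb E\|\hat s_n-s\|_2^2<\infty\Big\}.$$
Our equalities are equalities of sets. Unless otherwise stated, constants $C$ may depend on the fixed parameters and on the function considered, but not on $n$ or on the scale.

Fix an integer $q\ge1$. Let $\varphi_x(t)=(t-x)_+^{q-1}/(q-1)!$, with $\varphi_x=\mathbf 1_{[x,\infty)}$ if $q=1$, and let $\mathcal P$ be the space of polynomials of degree less than $q$. The splines of order $q$ on $k$ equal cells form the space
$$S_k=\mathcal P+\operatorname{span}\{\varphi_{i/k}:\ 0<i<k\},$$
of dimension $D_k=k+q-1$. Note that $S_k\subset S_l$ when $k$ divides $l$. We write $E_k(s)$ for the $\mathbb L_2$-distance from $s$ to $S_k$.

With $H^q$ the Sobolev space on $[0,1]$, smoothness is measured by
$$\Omega(f,h)=\inf_{g\in H^q}\big(\|f-g\|_2+h^q\|g^{(q)}\|_2\big),\qquad \mathcal L^\alpha=\{f:\ \Omega(f,h)=O(h^\alpha)\}.$$
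The seminorm $\Omega(\cdot,h)$ is bounded by $\|\cdot\|_2$ and vanishes on $\mathcal P$. It satisfies
$$\Omega(f,h')\le\Omega(f,h)\le(h/h')^q\,\Omega(f,h')\qquad(h'\le h).\tag{2.1}$$

We use the following facts from [DeVore and Lorentz, 1993]. The space $\mathcal L^\alpha$ is $\mathcal B^\alpha_{2,\infty}$ for $\alpha<q$, $H^q$ for $\alpha=q$, and $\mathcal P$ for $\alpha>q$. It is contained in $C^{q-1}([0,1])$ for $\alpha>q-1/2$. Jackson's inequality reads
$$E_k(f)\le C_q\,\Omega(f,1/k).\tag{2.2}$$
The classical inverse theorem gives $\mathcal L^\alpha=\{f:E_k(f)=O(k^{-\alpha})\}$. Thus $\mathcal L^\alpha$ is the space $W^{\alpha*}_{q,k}$ of [Autin et al., preprint], and it is the maxiset of least squares with the deterministic choice $k=\lceil n^{1/(2\alpha+1)}\rceil$.

## 3. Maxisets for knot selection in the white noise model

Let $\hat s_{(k)}$ be the least-squares estimator in $S_k$. For a constant $K>1$, define
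$$\hat k=\arg\min_{k\ge1}\big(-\|\hat s_{(k)}\|_2^2+KD_k/n\big),\qquad\hat s_n=\hat s_{(\hat k)}.$$
We call a sequence of integers $(k_j)_{j\ge0}$ *admissible* if $2^{j-1}<k_j\le2^j$ for all $j$. The first step is a standard reduction, in the spirit of [Shibata, 1981] and [Autin et al., 2010].

**Proposition 3.1.** *A function $s$ belongs to $MS(\hat s_n,\rho_n)$ if and only if*
$$E_{k_j}(s)=O(2^{-j\alpha})\quad\text{for some admissible sequence }(k_j).\tag{3.1}$$
*This condition remains necessary for any other data-driven choice of $k$.*

**Proof:** Put $Q_n=\min_k(E_k(s)^2+k/n)$. Theorem 4.2 of [Massart, 2007] states the following. If $\Sigma=\sum_ke^{-u_k}<\infty$ and $\operatorname{pen}(k)\ge\kappa(\sqrt{D_k}+\sqrt{2u_k})^2/n$ with $\kappa>1$, then the penalized estimator exists almost surely, and its risk is at most
$$C_\kappa\Big[\inf_k\big(E_k(s)^2+\operatorname{pen}(k)\big)+(1+\Sigma)/n\Big].$$
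Taking $u_k=\varepsilon D_k$ with $\varepsilon$ small, we bound the risk of $\hat s_n$ by $CQ_n$.

Conversely, $\|\hat s_{(k)}-s\|_2^2=E_k(s)^2+\xi_k/n$, where $\xi_k$ has the law $\chi^2(D_k)$. Chernoff's bound gives $\mathbb P(\xi_k\le D_k/(9e))\le3^{-D_k}$. With probability at least $1/2$, none of these events occurs. Hence every selection rule has risk at least $Q_n/(18e)$.

It remains to compare $Q_n$ with (3.1). Under (3.1), choosing $2^j$ of order $n^{1/(2\alpha+1)}$ gives $Q_n=O(\rho_n)$. If $Q_n\le R\rho_n$ for all $n$, take $n=\lfloor(2^j/R)^{2\alpha+1}\rfloor$ for large $j$. The minimizer $k$ satisfies $k\le2^j$ and $E_k(s)\le C2^{-j\alpha}$. Multiplying it by a power of two gives $k_j$. □

We now introduce the objects that describe the maxiset. Let $\langle u\rangle$ be the distance from $u$ to $\mathbb Z$, and set
$$\gamma=\alpha-q+\tfrac12,\qquad\nu=\min(q,2).$$
For $\gamma>0$, let $\mathcal D^\gamma$ be the set of functions $c:(0,1)\to\mathbb R$ such that $\sum_xc(x)^2<\infty$ and
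$$\min_{2^{j-1}<k\le2^j}\ \sum_xc(x)^2\langle kx\rangle^\nu=O(2^{-2j\gamma}).\tag{3.2}$$

Order the support of such a $c$ by decreasing $|c(x)|$, breaking ties from left to right. Let $r(x)$ be the distance from $x$ to the points that precede it, with $r(x)=1$ for the first point. Put
$$Z_l=\{x:\ 2^{-l-1}<r(x)\le2^{-l}\},\qquad X_j=Z_0\cup\dots\cup Z_{j-1}.$$
Points of $Z_l$ are more than $2^{-l-1}$ apart, and points of $X_j$ are more than $2^{-j}$ apart.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Write $\theta_{x,r}(t)=\varphi_x(t)\chi((t-x)/r)$, and define
$$J_jc=\sum_{x\in X_j}c(x)\varphi_x,\qquad Jc=\sum_xc(x)\varphi_x,\qquad Tc=\sum_{l\ge0}\sum_{x\in Z_l}c(x)\theta_{x,r(x)}.$$
The convergence of the last two series, in the ranges where they are used, is part of the theorem.

**Theorem 3.2.**

*(i) If $\alpha<q-1/2$, then $MS(\hat s_n,\rho_n)=\mathcal B^\alpha_{2,\infty}$.*

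*(ii) If $\alpha>q-1/2$, then $s\in MS(\hat s_n,\rho_n)$ if and only if there exists $c\in\mathcal D^\gamma$ such that*
$$\Omega(s-J_jc,\,2^{-j})=O(2^{-j\alpha}).\tag{3.3}$$
*In that case $s^{(q-1)}$ has one-sided limits everywhere, and $c(x)=s^{(q-1)}(x+)-s^{(q-1)}(x-)$.*

*(iii) With unique representations,*
$$MS(\hat s_n,\rho_n)=\begin{cases}\{b+Tc:\ b\in\mathcal B^\alpha_{2,\infty},\ c\in\mathcal D^\gamma\}&\text{if }q-1/2<\alpha<q,\\[2pt] \{p+Jc:\ p\in\mathcal P,\ c\in\mathcal D^\gamma\}&\text{if }\alpha>q.\end{cases}$$

Part (i) lies in the classical range of Bernstein's inequality. The new statements are (ii) and (iii). The proof rests on three lemmas.

**Lemma 3.3.** *Let $0<h\le1$, and let the points of $X\subset[0,1]$ be at least $h/2$ apart. For $x\in X$, let $a(x)\in\mathbb R$ and $|y(x)-x|\le h$. Then, with $C$ depending only on $q$,*
$$\Omega\Big(\sum_Xa(x)\varphi_x,\,h\Big)^2\le Ch^{2q-1}\sum_Xa(x)^2,\tag{3.4}$$
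$$\Omega\Big(\sum_Xa(x)(\varphi_x-\varphi_{y(x)}),\,h\Big)^2\le Ch^{2q-1}\sum_Xa(x)^2\Big(\frac{|x-y(x)|}h\Big)^\nu.\tag{3.5}$$

**Proof:** The function $g_{x,r}=\varphi_x-\theta_{x,r}$ is smooth. Both $\theta_{x,r}$ and $g_{x,r}^{(q)}$ are supported in $[x,x+r]$. By scaling,
$$\|\theta_{x,r}\|_2+r^q\|g^{(q)}_{x,r}\|_2\le Cr^{q-1/2}.\tag{3.6}$$
The function $\theta_{0,1}$ is Lipschitz if $q\ge2$ and has bounded variation if $q=1$. So, for $|x-y|\le r$,
$$\|\theta_{x,r}-\theta_{y,r}\|_2+r^q\|g^{(q)}_{x,r}-g^{(q)}_{y,r}\|_2\le Cr^{q-1/2}(|x-y|/r)^{\nu/2}.$$
Decompose each truncated power with $r=h$. The supports have bounded overlap, so the squared bounds can be added. □

The next lemma shows that (3.2) by itself keeps large jumps apart.

**Lemma 3.4.** *If $c\in\mathcal D^\gamma$, then $\sum_{x\in Z_l}c(x)^2\le C2^{-2l\gamma}$. Consequently $\sum_{x\notin X_j}c(x)^2\le C2^{-2j\gamma}$.*

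**Proof:** We may take $l\ge1$. Let $k$ attain the minimum in (3.2) for $j=l-1$. For $x\in Z_l$, let $x'$ be a nearest preceding point. Then $|c(x')|\ge|c(x)|$ and $1/8<k|x-x'|\le1/2$. Hence $\langle kx\rangle+\langle kx'\rangle\ge1/8$, and
$$c(x)^2\le16^\nu\big(c(x)^2\langle kx\rangle^\nu+c(x')^2\langle kx'\rangle^\nu\big).$$
By the separation of $Z_l$, a given $x'$ arises from at most four points $x$. Summing over $x$ proves the claim. □

The main step is to follow the knots from one grid to the next. Let $(k_j)$ be admissible and put $G_j=\{i/k_j:0<i<k_j\}$. We *link* $z\in G_j$ to $z'\in G_{j+1}$ if $|z-z'|\le2^{-j}/8$. A knot has at most one link to the next grid and at most one to the previous grid. The links therefore split the disjoint union of the grids into maximal chains, which we call *threads*. Let $\Lambda$ be the set of threads. A thread $\lambda$ is *alive at $j$* if it has a knot in $G_j$, and we denote this knot by $z_j(\lambda)$.

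Write the orthogonal projection of $s$ onto $S_{k_j}$ as
$$s_j=p_j+\sum_{\lambda\text{ alive at }j}a_j(\lambda)\varphi_{z_j(\lambda)},\qquad p_j\in\mathcal P,$$
and put $a_j(\lambda)=0$ for the other threads.

**Lemma 3.5.** *Let $\alpha>0$ and suppose that $E_{k_j}(s)=O(2^{-j\alpha})$. Then*
$$\|a_j-a_{j+1}\|^2_{\ell_2(\Lambda)}+\sum_{\lambda\text{ alive at }j\text{ and }j+1}a_j(\lambda)^2\big(2^j|z_j(\lambda)-z_{j+1}(\lambda)|\big)^\nu\le C2^{-2j\gamma}.$$

**Proof:** Put $h=2^{-j}$ and $f=s_j-s_{j+1}$, so that $\|f\|_2\le Ch^\alpha$. In this proof we index the coefficients by their knots. For $\psi\in H^q$ with compact support in $(0,1)$, integration by parts gives
$$(-1)^q\int f\psi^{(q)}=\sum_{z\in G_j}a_j(z)\psi(z)-\sum_{z'\in G_{j+1}}a_{j+1}(z')\psi(z').$$
Fix $\zeta\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$.

Let $z$ be a knot of one of the two grids that is not linked to the other, and let $a$ be its coefficient. The interval $I=(z-h/8,z+h/8)$ lies in $(0,1)$ and contains no other knot of either grid. The choice $\psi(t)=\zeta(8(t-z)/h)$ gives
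$$|a|\le Ch^{1/2-q}\|f\|_{\mathbb L_2(I)}.$$

Now let $z\in G_j$ be linked to $z'\in G_{j+1}$. They are the only knots in $I=(z-h/4,z+h/4)\subset(0,1)$, and $\psi_0(t)=\zeta(4(t-z)/h)$ equals $1$ at both. Therefore
$$|a_j(z)-a_{j+1}(z')|\le Ch^{1/2-q}\|f\|_{\mathbb L_2(I)}.$$
Suppose that $z\ne z'$. If $q\ge2$, take $\psi(t)=\psi_0(t)(t-z')/h$. If $q=1$, take $\psi(t)=\psi_0(t)\min(1,|t-z'|/|z-z'|)$, for which $\|\psi'\|_2\le C|z-z'|^{-1/2}$. In both cases $\psi(z')=0$, and we obtain
$$|a_j(z)|\,(|z-z'|/h)^{\nu/2}\le Ch^{1/2-q}\|f\|_{\mathbb L_2(I)}.$$

The intervals $I$ have bounded overlap. Squaring and summing bounds the left side of the lemma by $Ch^{1-2q}\|f\|_2^2\le Ch^{2\gamma}$. □

**Proof of Theorem 3.2:** By Proposition 3.1, membership of the maxiset is equivalent to (3.1).

*Step 1: proof of (i).* By (2.2), every $s\in\mathcal B^\alpha_{2,\infty}$ satisfies (3.1). Conversely, assume (3.1). Since $a_0=0$, Lemma 3.5 and (3.4) give
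$$\Omega(s,2^{-j})\le\|s-s_j\|_2+C2^{-j(q-1/2)}\|a_j\|_{\ell_2}\le C2^{-j(q-1/2)}\sum_{i=0}^j2^{-i\gamma}.\tag{3.7}$$
For $\gamma<0$ the right side is $O(2^{-j\alpha})$.

From now on $\gamma>0$.

*Step 2: sufficiency in (ii).* Let $h=2^{-j}$, and let $k$ attain the minimum in (3.2). For $x\in X_j$, let $y(x)\in[0,1]$ be a nearest multiple of $1/k$. Then $\varphi_{y(x)}\in S_k$ and $|x-y(x)|/h\le2\langle kx\rangle\le1$. Subtracting $\sum_{X_j}c(x)\varphi_{y(x)}$ from $s$ does not change $E_k(s)$. By (2.1), (2.2) and (3.5),
$$E_k(s)\le C\,\Omega(s-J_jc,h)+Ch^{q-1/2}\Big(\sum_xc(x)^2\langle kx\rangle^\nu\Big)^{1/2}\le Ch^\alpha.$$

*Step 3: necessity in (ii).* Assume (3.1). By Lemma 3.5, the sequence $a_j$ converges in $\ell_2(\Lambda)$ to a limit $a$, and
$$\|a-a_j\|_{\ell_2}\le C2^{-j\gamma}.\tag{3.8}$$
This limit vanishes on finite threads.

The knots of an infinite thread $\lambda$ converge to a point $x_\lambda$, and $|x_\lambda-z_j(\lambda)|\le2^{-j}/4$ whenever $\lambda$ is alive at $j$. Hence $x_\lambda\in(0,1)$, and the limits of two infinite threads alive at $j$ are at least $2^{-j}/2$ apart. In particular, distinct infinite threads have distinct limits. Define $c(x_\lambda)=a(\lambda)$, and $c=0$ elsewhere.

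Let $V_j$ be the set of limits of the infinite threads alive at $j$. For $x\in V_j$ and $i\ge j$, write $z_i(x)$ for the knots of the corresponding thread. By (3.8),
$$\sum_{x\notin V_j}c(x)^2\le C2^{-2j\gamma}.\tag{3.9}$$
Since $\nu/2\le1$, every $x\in V_j$ satisfies
$$\big(2^j|x-z_j(x)|\big)^{\nu/2}\le\sum_{i\ge j}\big(2^i|z_i(x)-z_{i+1}(x)|\big)^{\nu/2},$$
and each term on the right is at most $1$. Multiply by $|c(x)|$ and take $\ell_2$ norms. In the term of index $i$, use $|a|\le|a_i|+|a-a_i|$, Lemma 3.5 and (3.8). This yields
$$\Big(\sum_{x\in V_j}c(x)^2\big(2^j|x-z_j(x)|\big)^\nu\Big)^{1/2}\le C\sum_{i\ge j}2^{-i\gamma}\le C2^{-j\gamma}.\tag{3.10}$$
As $\langle k_jx\rangle\le2^j|x-z_j(x)|$ on $V_j$, the bounds (3.9) and (3.10) show that $c\in\mathcal D^\gamma$.

To prove (3.3), write
$$\begin{aligned}s-J_jc={}&(s-s_j)+p_j+\sum_{\lambda\text{ alive at }j}(a_j-a)(\lambda)\,\varphi_{z_j(\lambda)}+\sum_{x\in V_j}c(x)(\varphi_{z_j(x)}-\varphi_x)\\&+\sum_{x\in V_j\setminus X_j}c(x)\varphi_x-\sum_{x\in X_j\setminus V_j}c(x)\varphi_x.\end{aligned}$$
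Lemma 3.3 applies to the four sums with $h=2^{-j}$. They are controlled, in this order, by (3.8), (3.10), Lemma 3.4 and (3.9). So each term has seminorm $\Omega(\cdot,2^{-j})$ at most $C2^{-j\alpha}$.

*Step 4: the decompositions in (iii).* Let $c\in\mathcal D^\gamma$. By (3.6), Lemma 3.4 and bounded overlap within $Z_l$,
$$\Big\|\sum_{Z_l}c(x)\theta_{x,r(x)}\Big\|_2\le C2^{-l\alpha},\qquad\Big\|\sum_{Z_l}c(x)g^{(q)}_{x,r(x)}\Big\|_2\le C2^{l(q-\alpha)}.$$
Thus $Tc$ converges in $\mathbb L_2$, and
$$Tc-J_jc=\sum_{l\ge j}\sum_{Z_l}c(x)\theta_{x,r(x)}-\sum_{l<j}\sum_{Z_l}c(x)g_{x,r(x)}.$$
If $\alpha<q$, it follows that $\Omega(Tc-J_jc,2^{-j})\le C2^{-j\alpha}$. Hence (3.3) is equivalent to $s-Tc\in\mathcal B^\alpha_{2,\infty}$.

If $\alpha>q$, the Cauchy–Schwarz inequality gives $\sum_{Z_l}|c(x)|\le C2^{l(q-\alpha)}$, so $Jc$ converges absolutely. By (2.1), (3.4) and Lemma 3.4,
$$\Omega(Jc-J_jc,2^{-j})\le C\sum_{l\ge j}2^{(l-j)q}\,2^{-l\alpha}\le C2^{-j\alpha}.$$
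Hence (3.3) is equivalent to $s-Jc\in\mathcal L^\alpha=\mathcal P$.

*Step 5: identification of $c$.* Conditions (3.2) and (3.3) persist when $\alpha$ decreases, so we may assume $q-1/2<\alpha<q$. By Step 4, $s-Tc\in C^{q-1}([0,1])$. The functions $\theta^{(q-1)}_{x,r}$ are uniformly bounded, and each is continuous except for a unit jump at $x$. The contribution of $Z_l$ to $(Tc)^{(q-1)}$ is therefore at most $C2^{-l\gamma}$ in supremum norm. The series converges uniformly, so $s^{(q-1)}$ has one-sided limits and its jumps are given by $c$. This also gives uniqueness in (iii). □

**Remark:** At $\alpha=q-1/2$ we obtain only two inclusions. By (2.2) and (3.7), the maxiset contains $\mathcal B^\alpha_{2,\infty}$, and its elements satisfy $\Omega(s,h)=O(h^\alpha\log(1/h))$.

The logarithm is needed. For $s=\sum_{l\ge0}\theta_{1/2,\,2^{-l}}$, the bound (3.6) gives $\Omega(s-j\varphi_{1/2},2^{-j})\le C2^{-j\alpha}$, so (3.1) holds with $k_j=2^j$. Testing against $\psi^{(q)}$, where $\psi(t)=\zeta((t-1/2)/h)$, shows that $\Omega(\varphi_{1/2},h)\ge h^\alpha/C$. Hence $\Omega(s,2^{-j})$ is of order $j2^{-j\alpha}$.

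## 4. Maxisets and Diophantine approximation

In this section $\alpha>q-1/2$, and we put
$$w_\alpha=\frac{\nu}{2\alpha-2q+1}.$$
For $w>0$, we say that $\mathbf x=(x_1,\dots,x_d)$ is *of type $w$* if there exists $\kappa>0$ such that
$$\langle m\cdot\mathbf x\rangle\ge\kappa|m|_\infty^{-w}\quad\text{for all }m\in\mathbb Z^d\text{ with }m\cdot\mathbf x\notin\mathbb Z.$$
Exact rational relations between the coordinates are allowed.

**Theorem 4.1.** *Let $s=b+\sum_{i=1}^dc_i\varphi_{x_i}$, where $b\in C^{q-1}([0,1])$, the $c_i$ are nonzero, and the $x_i\in(0,1)$ are distinct. Then $s\in MS(\hat s_n,\rho_n)$ if and only if $b\in\mathcal L^\alpha$ and $\mathbf x$ is of type $w_\alpha$.*

With $d=0$, this says that selecting $k$ adds no function of class $C^{q-1}$ to $\mathcal L^\alpha$.

**Proof:** Write $w=w_\alpha$. In Theorem 3.2 we must have $c(x_i)=c_i$, and $c=0$ elsewhere. Then $s-J_jc=b$ for large $j$, so (3.3) means that $b\in\mathcal L^\alpha$. Condition (3.2) becomes
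$$\min_{2^{j-1}<k\le2^j}\ \max_i\,\langle kx_i\rangle=O(2^{-j/w}).\tag{4.1}$$

Assume (4.1), and let $\delta=\langle m\cdot\mathbf x\rangle>0$. Choose $j\ge0$ with $1/4<2^j\delta\le1/2$, and let $k$ be the minimizer in (4.1). Then $1/8<k\delta\le1/2$, so
$$1/8\le\langle k\,m\cdot\mathbf x\rangle\le C|m|_\infty2^{-j/w}\le C|m|_\infty\delta^{1/w}.$$
Thus $\mathbf x$ is of type $w$.

For the converse we use Khintchine's transference theorem [Cassels, 1957, Chapter V, Theorem XVII], in the form of [Bugeaud and Laurent, 2005, Lemma 3]. For each $e\ge1$ there is a constant $A$ with the following property. If $\mathbf y\in\mathbb R^e$ satisfies $\langle m\cdot\mathbf y\rangle\ge A/N$ for all integer vectors with $0<|m|_\infty\le M$, then for every $\mathbf u\in\mathbb R^e$ there is an integer $l$ with $|l|\le N$ and $\max_i\langle ly_i+u_i\rangle\le A/M$.

Let $\mathbf x$ be of type $w$. Renumber its coordinates so that $1,x_1,\dots,x_e$ is a basis of the rational span of $1,x_1,\dots,x_d$. Choose an integer $D\ge1$ such that every $Dx_i$ is an integer combination of this basis. Put $N=2^j/(8D)$. For large $j$ there is an integer $l_0$ such that $D(l_0+l)\in(2^{j-1},2^j]$ whenever $|l|\le N$.

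If $e=0$, take $k=Dl_0$. Otherwise apply the transference theorem with $\mathbf y=(x_1,\dots,x_e)$, $\mathbf u=l_0\mathbf y$ and $M=(\kappa N/A)^{1/w}$. The integer $k=D(l_0+l)$ satisfies $\max_{i\le d}\langle kx_i\rangle\le C/M$, which proves (4.1). □

Let $w(\mathbf x)\in[0,\infty]$ be the infimum of the types of $\mathbf x$.

**Corollary 4.2.** *For $s$ as in Theorem 4.1, with $b\in\mathcal P$ and $d\ge1$,*
$$\sup\big\{\beta:\ \mathbb E\|\hat s_n-s\|_2^2=O(n^{-\beta})\big\}=\frac{(2q-1)\,w(\mathbf x)+\nu}{2q\,w(\mathbf x)+\nu},$$
*where the right side is read as $(2q-1)/(2q)$ if $w(\mathbf x)=\infty$.*

**Proof:** By (3.4), $s\in\mathcal L^{q-1/2}$, so the exponent $(2q-1)/(2q)$ is always attained. Beyond it, the rate $\rho_n$ is attained when $w_\alpha>w(\mathbf x)$ and is not attained when $w_\alpha<w(\mathbf x)$. Finally, the risk is at least $1/(18en)$ by the proof of Proposition 3.1. □

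Here are three cases in which $w(\mathbf x)$ is known.

- For one knot, $w(x)=\mu-1$, where $\mu$ is the irrationality exponent of $x$. The histogram therefore estimates $\mathbf 1_{[x,1]}$ with exponent $\mu/(2\mu-1)$. This is $1$ for rational $x$, $2/3$ for almost every $x$, and $1/2$ for Liouville numbers.
- For almost every $\mathbf x$, Dirichlet's theorem and the Borel–Cantelli lemma give $w(\mathbf x)=d$. For cubic splines the exponent is then $(7d+2)/(8d+2)$.
- If $1,y_1,\dots,y_e$ are real algebraic numbers, linearly independent over $\mathbb Q$, then $\mathbf y$ is of every type $w>e$ [Schmidt, 1970]. So for algebraic knots, $w(\mathbf x)+1$ is the dimension of the rational span of $1,x_1,\dots,x_d$. For histograms, jumps at $\sqrt2-1$ and $\sqrt2/2$ give the exponent $2/3$, whereas jumps at $\sqrt2-1$ and $\sqrt3-1$ give $3/5$.

The next result concerns all elements of the maxiset, including those with infinitely many jumps.

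**Theorem 4.3.** *Let $\alpha>q-1/2$.*

*(i) If $s\in MS(\hat s_n,\rho_n)$, then $1$ and the discontinuity points of $s^{(q-1)}$ span a space of dimension at most $1+\lfloor w_\alpha\rfloor$ over $\mathbb Q$. This bound is attained.*

*(ii) The set $MS(\hat s_n,\rho_n)$ is not closed under addition.*

**Proof:** (i) Let $x_1,\dots,x_e$ be discontinuity points such that $1,x_1,\dots,x_e$ are independent over $\mathbb Q$. By (3.2) they satisfy (4.1), so they form a vector of type $w_\alpha$. For every integer $M\ge1$, Dirichlet's theorem provides $m\neq0$ with $|m|_\infty\le M$ and $0<\langle m\cdot\mathbf x\rangle\le M^{-e}$. Hence $e\le w_\alpha$.

For sharpness, take $e=\lfloor w_\alpha\rfloor$, which we may assume positive, and $x_i=2^{i/(e+1)}-1$ for $1\le i\le e$. For $m\ne0$, the difference between $m\cdot\mathbf x$ and its nearest integer is a nonzero algebraic integer in a field of degree $e+1$. Its norm has modulus at least $1$, and its $e$ other conjugates are $O(|m|_\infty)$. So $\mathbf x$ is of type $e$, and $\sum_i\varphi_{x_i}$ belongs to the maxiset.

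(ii) For $p\in\{2,3\}$ let $f_p=\sum_{i\ge1}p^{-i\gamma}\varphi_{p^{-i}}$. Let $p^v$ be the largest power of $p$ not exceeding $2^j$, and let $k\in(2^{j-1},2^j]$ be a multiple of it. By (2.2) and (3.4),
$$E_k(f_p)\le Ck^{1/2-q}\sum_{i>v}p^{-i\gamma}\le C2^{-j\alpha}.$$
Thus $f_2$ and $f_3$ belong to the maxiset.

Now let $k\le2^j$ be arbitrary. For one $p\in\{2,3\}$, the exact power $p^v$ dividing $k$ is at most $2^{j/2}$, and $\langle kp^{-v-1}\rangle\ge1/3$. For the jumps of $(f_2+f_3)^{(q-1)}$, the sum in (3.2) is therefore at least $2^{-j\gamma}/C$. By Theorem 3.2, $f_2+f_3$ is not in the maxiset. □

In particular, all jump points are rational when $\alpha>1$ for histograms, and when $\alpha>q+1/2$ for $q\ge2$.

We finally compare knot selection with linear estimators. When $w_\alpha>1$, its maxiset contains $\varphi_x$ for almost every $x$. No linear estimator shares this property. By a linear estimator we mean one given by Hilbert–Schmidt operators $A_n$, so that its risk is $\|s-A_ns\|_2^2+\|A_n\|_{HS}^2/n$.

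**Proposition 4.4.** *If $\alpha>q-1/2$, the maxiset of a linear estimator for the rate $\rho_n$ contains $\varphi_x$ only for a Lebesgue-null set of $x\in(0,1)$.*

**Proof:** Otherwise there are $R$ and a set $F$ of positive measure such that the risk at $\varphi_x$ is at most $R\rho_n$ for all $x\in F$ and all $n$. A maximal $h$-separated subset of $F$ has at least $|F|/(2h)$ points. Cut it into consecutive blocks of $q+1$ points. Their spans add up to at most $1$. So, for small $h$, at least $1/(Ch)$ blocks have span at most $Ch$.

For such a block $x_0<\dots<x_q$, form the B-spline
$$B=\sum_{i=0}^qb_i\varphi_{x_i},\qquad b_i=h^q\prod_{l\ne i}(x_i-x_l)^{-1}.$$
It is supported in $[x_0,x_q]$, and $1/C\le|b_i|\le1$. It equals $b_0\varphi_{x_0}$ on $(x_0,x_0+h)$, so $\|B\|_2\ge h^{q-1/2}/C$. Moreover $\|B-A_nB\|_2\le(q+1)\sqrt{R\rho_n}$.

Choose $h^{2q-1}=M\rho_n$ with $M$ a large constant, so that $\|A_nB\|_2\ge\|B\|_2/2$. Different blocks give orthogonal functions, whence $\|A_n\|^2_{HS}\ge1/(Ch)$. It follows that
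$$\rho_n^{-1/(2q-1)}\le Cn\rho_n=C\rho_n^{-1/(2\alpha)}$$
for all large $n$. This contradicts $2\alpha>2q-1$. □

## 5. Maxisets for knot selection in the regression model

We now observe $Y_i=s(i/n)+\varepsilon_i$ for $1\le i\le n$, where the $\varepsilon_i$ are independent standard Gaussian variables. Write $\|f\|_n^2=n^{-1}\sum_if(i/n)^2$. As [Autin et al., preprint] point out, the difficulty in this model is to compare the empirical and integrated norms. Here the comparison follows from divisibility and from Theorem 3.2.

Point values must be specified, so all functions in this section are right-continuous on $[0,1)$ and left-continuous at $1$.

Let $f\in S_m$, and let $I$ be one of the $m$ cells. By the equivalence of norms on polynomials, the total variation of $f^2\mathbf 1_I$ is at most $C_qm\int_If^2$. Therefore
$$\big|\|f\|_n^2-\|f\|_2^2\big|\le C_q\frac mn\|f\|_2^2.$$
Since $S_k+S_l\subset S_{kl}$, there exists $\eta=\eta(q)\in(0,1)$ such that
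$$\tfrac12\|f\|_2^2\le\|f\|_n^2\le2\|f\|_2^2\qquad\text{for }f\in S_k+S_l,\quad k,l\le\eta\sqrt n.\tag{5.1}$$

Let $\tilde s_{(k)}$ be the least-squares estimator in $S_k$. For $n\ge\eta^{-2}$, let $\tilde s_n$ be the one that minimizes $\|Y-\tilde s_{(k)}\|_n^2+KD_k/n$ over $k\le\eta\sqrt n$.

**Theorem 5.1.** *Let $\alpha>1/2$ and $s\in\mathbb L_2([0,1])$. Then $\mathbb E\|\tilde s_n-s\|_2^2=O(\rho_n)$ if and only if $s\in MS(\hat s_n,\rho_n)$.*

**Proof:** Let $\Pi_k$ be the $\mathbb L_2$-projection onto $S_k$. By (5.1),
$$\|\tilde s_{(k)}-s\|_2^2\ge E_k(s)^2+\tfrac12\|\tilde s_{(k)}-\Pi_ks\|_n^2.$$
The variable $n\|\tilde s_{(k)}-\Pi_ks\|_n^2$ has a noncentral $\chi^2(D_k)$ law, which is stochastically larger than the central one. The proof of Proposition 3.1 then shows that (3.1) is necessary.

Conversely, assume (3.1). Choose $2^j$ of order $n^{1/(2\alpha+1)}$, so that $k_j\le\eta\sqrt n$ for large $n$. For a function $f$, let $\bar f$ be equal to $f(i/n)$ on $((i-1)/n,i/n]$. Then $\|\bar f\|_2=\|f\|_n$. We claim that
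$$\|s-\bar s\|_2+\|s_j-\bar s_j\|_2\le Cn^{-1/2}.\tag{5.2}$$

Consider first $s_j$. If $q\ge2$, the inverse inequality for polynomials gives
$$\|s_j-\bar s_j\|_2\le\|s_j'\|_2/n\le Ck_j\|s\|_2/n\le Cn^{-1/2}.$$
If $q=1$, each design cell contains at most one knot. Hence $\|s_j-\bar s_j\|_2^2\le\|a_j\|_{\ell_2}^2/n$, and $\|a_j\|_{\ell_2}$ is bounded by (3.8).

For $s$, apply Theorem 3.2 with an exponent $\alpha'\in(1/2,\min(\alpha,1))$. It gives $s=b$ if $q\ge2$, and $s=b+Tc$ if $q=1$. Here $b$ is continuous and belongs to $H^\sigma$ for some $\sigma\in(1/2,1)$. By our continuity convention, these identities hold at every point. Sobolev's inequality, applied on each design cell and summed, gives $\|b-\bar b\|_2\le Cn^{-\sigma}$.

If $q=1$, the functions $\theta_{x,r}$ have uniformly bounded variation, so $\|\theta_{x,r}-\bar\theta_{x,r}\|_2^2\le C/n$. At any point, only a bounded number of the differences $\theta_{x,r(x)}-\bar\theta_{x,r(x)}$ with $x\in Z_l$ are nonzero. Lemma 3.4 then gives
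$$\|Tc-\overline{Tc}\|_2\le Cn^{-1/2}\sum_{l\ge0}2^{-l\gamma}.$$
This proves (5.2).

It follows that $\|s-s_j\|_n^2\le C(2^{-2j\alpha}+1/n)\le C\rho_n$. Massart's theorem also holds in $\mathbb R^n$ with the norm $\|\cdot\|_n$, and yields $\mathbb E\|\tilde s_n-s\|_n^2\le C\rho_n$. Finally, by (5.1),
$$\mathbb E\|\tilde s_n-s\|_2^2\le4\,\mathbb E\|\tilde s_n-s_j\|_n^2+2\|s_j-s\|_2^2\le C\rho_n.\qquad\square$$

## 6. Conclusion

With nested wavelet models, a dimension penalty adapts to the smoothness of the signal and has the maxiset of a linear estimator. With equispaced splines, the same is true for $\alpha<q-1/2$. Beyond this value, the penalty also picks, among grids of comparable size, one whose knots nearly meet the singularities of the signal. Theorem 3.2 shows that this is the only further gain, and that condition (3.2) measures it exactly. The rate then depends on the rational relations between the singular points, both in white noise and in regression.

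Two cases remain open. At $\alpha=q-1/2$ we have located the maxiset only between two smoothness classes that differ by a logarithm. In the regression model we have not treated $\alpha\le1/2$, where the approximation condition no longer controls point values.

## References

[Autin et al., 2010] Autin, F., Le Pennec, E., Loubes, J.-M., and Rivoirard, V. (2010). Maxisets for model selection. *Constr. Approx.*, 31:195–229.

[Autin et al., preprint] Autin, F., Loubes, J.-M., and Rivoirard, V. Maxisets for model selection estimators. Preprint.

[Birgé and Rozenholc, 2006] Birgé, L. and Rozenholc, Y. (2006). How many bins should be put in a regular histogram. *ESAIM Probab. Stat.*, 10:24–45.

[Bugeaud and Laurent, 2005] Bugeaud, Y. and Laurent, M. (2005). On exponents of homogeneous and inhomogeneous Diophantine approximation. *Mosc. Math. J.*, 5:747–766.

[Butler and Richards, 1972] Butler, G. J. and Richards, F. B. (1972). An $L_p$ saturation theorem for splines. *Canad. J. Math.*, 24:957–966.

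[Cassels, 1957] Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

[Cohen et al., 2001] Cohen, A., DeVore, R., Kerkyacharian, G., and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.*, 11:167–191.

[DeVore and Lorentz, 1993] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

[Garrigós et al., 2023] Garrigós, G., Seeger, A., and Ullrich, T. (2023). Haar frame characterizations of Besov–Sobolev spaces and optimal embeddings into their dyadic counterparts. *J. Fourier Anal. Appl.*, 29.

[Kerkyacharian and Picard, 2002] Kerkyacharian, G. and Picard, D. (2002). Minimax or maxisets? *Bernoulli*, 8:219–253.

[Massart, 2007] Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer, Berlin.

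[Oswald, 1994] Oswald, P. (1994). *Multilevel Finite Element Approximation*. Teubner, Stuttgart.

[Rivoirard, 2004] Rivoirard, V. (2004). Maxisets for linear procedures. *Statist. Probab. Lett.*, 67:267–275.

[Scherer, 1974] Scherer, K. (1974). Characterization of generalized Lipschitz classes by best approximation with splines. *SIAM J. Numer. Anal.*, 11:283–304.

[Schmidt, 1970] Schmidt, W. M. (1970). Simultaneous approximation to algebraic numbers by rationals. *Acta Math.*, 125:189–201.

[Shibata, 1981] Shibata, R. (1981). An optimal selection of regression variables. *Biometrika*, 68:45–54.
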